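\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\image}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
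\newcommand{\bz}{\mathbf{z}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lminp}{\lambda_{\min}^+}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\sminp}{\sigma_{\min}^+}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sqn}[1]{\|#1\|^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short convergence proof for ADOM with affine constraints over time-varying networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ADOM is an accelerated dual method for decentralized optimization over networks that change in time.
Yarmoshik, Rogozin and Gasnikov extended it to problems with local affine constraints.
We give a short proof of their convergence theorem, made of one identity, four elementary estimates and a completed square.
The proof needs only half of the strong convexity used by the original one and allows larger steps.
We also show that the explicit value of the dual strong convexity constant in that work makes the theorem false for badly scaled constraints.
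We prove the theorem for every valid value of this constant, and for the printed value when the constraint matrix is normalized.
\end{abstract}

\section{Introduction}

In decentralized optimization, a group of agents minimizes a sum of private functions by passing messages along the edges of a graph.
In applications such as sensor networks and power systems, links may appear and disappear, and the variables may have to satisfy linear equations.
This motivates methods that handle time-varying graphs and affine constraints together.

For smooth strongly convex objectives, an optimal dual method over static graphs was given in \cite{scaman}.
Over time-varying graphs, linear rates were obtained in \cite{diging,panda}, and accelerated rates in \cite{adom,adomplus,lilin}.
Affine constraints over static graphs were studied in \cite{rogozin} and more recently in \cite{mixed}.
Yarmoshik, Rogozin and Gasnikov \cite{yrg} combined the two settings by running ADOM \cite{adom} on a dual problem.
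Their main result \cite[Theorem~3]{yrg} is an accelerated linear rate for this method.

However, the only proof of this rate known to us is the one in \cite{yrg}, which follows \cite{adom}.
It takes several pages and consists of three lemmas, repeated uses of Young's inequality with tuned weights, and a separate passage from the Lyapunov function to the output point.
In this work we analyze the iteration in about a page.
We write the error-corrected iterate as a convex combination of two points that carry \emph{the same} communication error.
The error cancels in their difference, so the geometric analysis of Nesterov's method applies, up to a scalar remainder that is bounded by minus a square.
The resulting inequality also bounds the output point directly.

We also correct a constant.
The theorem of \cite{yrg} is stated in terms of a strong convexity constant $\mu_H$ of the dual function, and with the formula printed there for $\mu_H$ it is false in general (Proposition~\ref{prop:counter}).
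We prove it, with the same parameters and the same rate, whenever $\mu_H$ is at most twice the true constant (Corollary~\ref{cor:main}).
This includes every case in which the printed formula is a valid constant.
It also includes the printed formula for any common constraint matrix, once the constraints are multiplied by a suitable scalar.
The lower bounds of \cite{yrg} are separate results, which we do not revisit.

Several ingredients come from earlier work.
The error-corrected iterate is standard in the theory of error feedback \cite{stich,qian}.
Its use for ADOM and the three-term shape of the Lyapunov function are due to \cite{adom}, and our estimates \eqref{eq:descent} and \eqref{eq:memory} are short versions of Lemmas 2 and 3 of that paper.
Reading strong convexity as a ball around a long gradient step is due to Bubeck, Lee and Singh \cite{bls}.
Averaging such bounds was developed in \cite{dfr} and applied to Nesterov's method in \cite{kv}.
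Our contribution is to carry this argument through the error feedback of ADOM.

\subsection{Basic definitions and assumptions}

\begin{itemize}
\item We call a differentiable function $f$ \emph{$\mu$-strongly convex and $L$-smooth} on a subspace if, for all $x,y$ in that subspace,
\[
\frac\mu2\sqn{y-x}\le f(y)-f(x)-\ip{\nabla f(x)}{y-x}\le\frac L2\sqn{y-x}.
\]
Throughout, $\mu>0$.
\item We use one textbook fact about the Fenchel conjugate \cite[Theorems 4.20 and 5.26]{beck}.
If $f$ is $\mu$-strongly convex and $L$-smooth on the whole space, then $f^*$ is $1/L$-strongly convex and $1/\mu$-smooth, $\nabla f^*=(\nabla f)^{-1}$, and $f^*(\nabla f(x))=\ip{\nabla f(x)}{x}-f(x)$.
\end{itemize}

\noindent\textbf{Notation}
\begin{itemize}
\item Bold letters stand for vectors and matrices assembled from the data of all agents.
\item We write $\lminp(\cdot)$ and $\lmax(\cdot)$ for the smallest positive and the largest eigenvalue, and $\sminp(\cdot)$ and $\smax(\cdot)$ for the corresponding singular values.
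\item The norm $\norm{\cdot}$ is Euclidean, $\one_n$ is the all-ones vector, and $\otimes$ is the Kronecker product.
\end{itemize}

\section{Problem formulation}

\subsection{Objective and constraints}

There are $n\ge2$ agents.
Agent $i$ knows a $\mu_F$-strongly convex and $L_F$-smooth function $f_i:\R^d\to\R$, a matrix $A_i$ and a vector $b_i$.
Let $\bx$ and $\bb$ be the stacks of the vectors $x_i$ and $b_i$, and let $\bA=\diag(A_1,\dots,A_n)$.
The agents solve
\begin{equation}\label{eq:problem}
\min_{\bx\in\R^{nd}}\ F(\bx)=\sum_{i=1}^n f_i(x_i)
\quad\text{s.t.}\quad \bA\bx=\bb,\quad \bx\in\cL=\{\bx: x_1=\dots=x_n\}.
\end{equation}
We assume that the problem is feasible and denote its unique solution by $\bx^*$.
The orthogonal projector onto $\cL^\perp$ is $\bPi=(I_n-\frac1n\one_n\one_n^\top)\otimes I_d$.
We say that the constraints are \emph{common} if $A_i=A\ne0$ and $b_i=b$ for all $i$.

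\subsection{Decentralized communication}

At step $k$ the agents communicate over a connected undirected graph.
A round of communication is modeled as multiplication by a \emph{gossip matrix} $W(k)\in\R^{n\times n}$.
This matrix is symmetric and positive semidefinite, its off-diagonal entries vanish outside the current edges, and its kernel is spanned by $\one_n$.
The positive eigenvalues of all $W(k)$ are assumed to lie in one interval $[\tilde\lambda_{\min}^+,\tilde\lambda_{\max}]\subset(0,\infty)$.
We set
\[
\lminp=\min(1,\tilde\lambda_{\min}^+),\qquad
\lmax=\max(1,\tilde\lambda_{\max}),\qquad
\rho=\frac{\lminp}{\lmax}\in(0,1].
\]

\section{Application of ADOM}

As in \cite{yrg}, define
\[
\bq=\begin{pmatrix}\bb\\0\end{pmatrix},\quad
\bB=\begin{pmatrix}\bA\\I_{nd}\end{pmatrix},\quad
\bP=\begin{pmatrix}I&0\\0&\bPi\end{pmatrix},\quad
\bW(k)=\begin{pmatrix}I&0\\0&W(k)\otimes I_d\end{pmatrix}.
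\]
The constraints of \eqref{eq:problem} then read $\bP\bB\bx=\bq$, and the dual problem is
\[
\min_{\bz\in\image\bP}\ H(\bz)=F^*(\bB^\top\bz)-\ip{\bz}{\bq}.
\]
Algorithm~\ref{alg:adom} is ADOM for this problem.
Its output at step $N$ is $\nabla F^*(\bB^\top\bz_g^N)$.
The starting points we allow include those of \cite{yrg}.

\begin{algorithm}[ht]
\caption{ADOM with affine constraints \cite{adom,yrg}}\label{alg:adom}
\begin{algorithmic}[1]
\REQUIRE $\bz^0=\bz_f^0\in\image\bP$, arbitrary $\bm^0$, parameters $\alpha,\eta,\theta,\sigma>0$, $\tau\in(0,1)$
\FOR{$k=0,1,\dots$}
\STATE $\bz_g^k=\tau\bz^k+(1-\tau)\bz_f^k$
\STATE $\Delta^k=\sigma\bW(k)(\bm^k-\eta\nabla H(\bz_g^k))$
\STATE $\bm^{k+1}=\bm^k-\eta\nabla H(\bz_g^k)-\Delta^k$
\STATE $\bz^{k+1}=\bz^k+\eta\alpha(\bz_g^k-\bz^k)+\Delta^k$
\STATE $\bz_f^{k+1}=\bz_g^k-\theta\bW(k)\nabla H(\bz_g^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The symmetric matrix $\bV=\bW(k)/\lmax$ has image $\image\bP$, and its positive eigenvalues lie in $[\rho,1]$. Hence
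\begin{equation}\label{eq:gossip}
\bV=\bP\bV=\bV\bP,\qquad
\norm{\bw-\bV\bw}\le(1-\rho)\norm{\bw}\quad\text{for all }\bw\in\image\bP.
\end{equation}
The analysis uses nothing else about the network.

\begin{theorem}\label{thm:main}
Suppose that $H$ is $\alpha$-strongly convex and $L_H$-smooth on $\image\bP\bB$.
Run Algorithm~\ref{alg:adom} with this $\alpha$ and with
\[
0<\tau\le\frac\rho3\sqrt{\frac{\alpha}{L_H}},\qquad
\eta=\frac\tau\alpha,\qquad
\theta=\frac1{L_H\lmax},\qquad
\sigma=\frac1{\lmax}.
\]
Then, for some $C>0$ and all $N\ge0$,
\[
\sqn{\nabla F^*(\bB^\top\bz_g^N)-\bx^*}\le C(1-\tau)^N.
\]
\end{theorem}

We prove Theorem~\ref{thm:main} in the Appendix.

To apply it we need the constants of $H$.
Let $\gamma$ and $\Gamma$ be the smallest positive and the largest eigenvalue of $(\bP\bB)^\top\bP\bB=\bA^\top\bA+\bPi$.
For $\bz\in\image\bP\bB$ we have $\bB^\top\bz=(\bP\bB)^\top\bz$, so $\gamma\sqn{\bz}\le\sqn{\bB^\top\bz}\le\Gamma\sqn{\bz}$.
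Thus $H$ is $\gamma/L_F$-strongly convex and $\Gamma/\mu_F$-smooth on $\image\bP\bB$.

For common constraints, $\bA^\top\bA$ preserves $\cL$ and $\cL^\perp$, on which $\bPi$ equals $0$ and $I$ respectively.
Therefore $\gamma\ge\min(1,\sminp(A)^2)$ and $\Gamma\le1+\smax(A)^2$, and valid constants are
\begin{equation}\label{eq:correct}
\mu_H=\frac{\min(1,\sminp(A)^2)}{L_F},\qquad L_H=\frac{1+\smax(A)^2}{\mu_F}.
\end{equation}
The values printed in \cite{yrg} are
\begin{equation}\label{eq:printed}
\mu_H=\frac{1+\sminp(A)^2}{L_F},\qquad L_H=\frac{1+\smax(A)^2}{\mu_F}.
\end{equation}
We can now deduce the main theorem of \cite{yrg}.

\begin{corollary}\label{cor:main}
Suppose that $H$ is $\frac{\mu_H}2$-strongly convex and $L_H$-smooth on $\image\bP\bB$.
Run Algorithm~\ref{alg:adom} with
\[
\alpha=\frac{\mu_H}2,\quad
\eta=\frac{2\lminp}{7\lmax\sqrt{\mu_HL_H}},\quad
\theta=\frac1{L_H\lmax},\quad
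\sigma=\frac1{\lmax},\quad
\tau=\frac{\lminp}{7\lmax}\sqrt{\frac{\mu_H}{L_H}}.
\]
Then, for some $C>0$ and all $N\ge0$,
\begin{equation}\label{eq:rate}
\sqn{\nabla F^*(\bB^\top\bz_g^N)-\bx^*}\le
C\left(1-\frac{\lminp}{7\lmax}\sqrt{\frac{\mu_H}{L_H}}\right)^N.
\end{equation}
The hypothesis holds in each of the following cases.
\begin{itemize}
\item[(a)] $\mu_H$ and $L_H$ are any strong convexity and smoothness constants of $H$ on $\image\bP\bB$. Examples are $\gamma/L_F$ and $\Gamma/\mu_F$ for arbitrary $A_i$, and \eqref{eq:correct} for common constraints.
\item[(b)] The constraints are common, $\sminp(A)=1$, and $\mu_H,L_H$ are the printed values \eqref{eq:printed}.
\end{itemize}
\end{corollary}

\begin{proof}
We have $\eta\alpha=\tau=\frac{\sqrt2}{7}\rho\sqrt{\alpha/L_H}$ and $\frac{\sqrt2}7<\frac13$, so Theorem~\ref{thm:main} applies.
Case (a) is immediate.
In case (b), $\mu_H/2=1/L_F$, which is a valid strong convexity constant by \eqref{eq:correct}.
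\end{proof}

Any common constraints can be brought to case (b) by dividing $A$ and $b$ by $\sminp(A)$.
The argument of \cite{yrg} does not cover this case, because it uses $\mu_H$-strong convexity.

\section{Separating complexities}

The final upper bounds of \cite{yrg} for common constraints are unaffected by the correction of $\mu_H$.
We check this with the two devices used there, Chebyshev acceleration \cite{scaman} and multi-consensus \cite{adomplus}.
Scale the gossip matrices so that $\tilde\lambda_{\max}=1$, and put $\chi=1/\rho$.
Let $t_-=\sminp(A)^2$, $t_+=\smax(A)^2$ and $\chi_A=t_+/t_-$.

If $\chi_A=1$, let $R(t)=t/t_+$.
Otherwise let $T_K$ be the Chebyshev polynomial of degree $K=\lceil\sqrt{\chi_A}\rceil$, and let
\[
R(t)=1-T_K\!\left(\frac{t_++t_--2t}{t_+-t_-}\right)\Big/\,T_K\!\left(\frac{\chi_A+1}{\chi_A-1}\right).
\]
The denominator is at least $\frac12\big(\frac{\sqrt{\chi_A}+1}{\sqrt{\chi_A}-1}\big)^K\ge e^2/2>3$, and $|T_K|\le1$ on $[-1,1]$.
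So in both cases $R(0)=0$ and $|R-1|\le\frac13$ on $[t_-,t_+]$.
Write $R(t)=tS(t)$.
The consistent system $Ax=b$ is equivalent to $R(A^\top A)x=S(A^\top A)A^\top b$, whose matrix has its positive singular values in $[\frac23,\frac43]$.
For this system, \eqref{eq:correct} allows $\alpha=4/(9L_F)$ and $L_H=25/(9\mu_F)$.

Next, replace $\bV$ in each iteration by $I-\prod_j(I-\bW(j))$, where $j$ runs over $\lceil\chi\rceil$ consecutive rounds.
This matrix satisfies \eqref{eq:gossip} with $\frac12$ in place of $\rho$.
It may fail to be symmetric, but the proof of Theorem~\ref{thm:main} uses only \eqref{eq:gossip}.
We may therefore take $\tau=\frac1{15}\sqrt{\mu_F/L_F}$, and the squared error falls below $\varepsilon$ after
\begin{align*}
&N=O\Big(\sqrt{L_F/\mu_F}\,\log(C/\varepsilon)\Big)\ \text{dual oracle calls per agent},\\
&O(N\chi)\ \text{communication rounds},\\
&O(N\sqrt{\chi_A})\ \text{multiplications by }A^\top A.
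\end{align*}

\section{The role of scaling}

The normalization in Corollary~\ref{cor:main}(b) cannot be dropped.
The bound can fail both when $A$ is too small and when it is too large.

\begin{proposition}\label{prop:counter}
Let $n=d=2$, $f_i(x)=\frac12\sqn{x}$, $W(k)=I_2-\frac12\one_2\one_2^\top$, $b=0$ and $A=(a\ \ 0)$ with $a\in\{\frac14,4\}$.
Take $\mu_F=L_F=\lminp=\lmax=1$, and compute the parameters of Corollary~\ref{cor:main} from the printed values \eqref{eq:printed}.
Then there are $\bz^0,\bm^0\in\image\bP\bB$ for which no constant $C$ makes \eqref{eq:rate} true for all $N$.
\end{proposition}

The calculation is given in the Appendix and is independent of the convergence proof.

\section{Conclusion}

One step of ADOM can be analyzed as an average of two points shifted by the same error.
This gives a short proof of the convergence theorem of \cite{yrg} with a corrected strong convexity constant, and it confirms the separated upper bounds for common constraints.
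If $\mu_H$ is a valid constant, Theorem~\ref{thm:main} also permits $\alpha=\mu_H$, which replaces the factor $7$ in \eqref{eq:rate} by $3$.
We have not tried to find the best factor.

\section{Appendix}

\subsection{Auxiliary lemma for Theorem~\ref{thm:main}}

The points $\bz^k,\bz_f^k,\bz_g^k$ stay in $\image\bP$, but they need not stay in the smaller space $\image\bP\bB$.
We therefore measure distances with the seminorm
\[
|\bw|=\norm{\bQ\bw}\le\norm{\bw},
\]
where $\bQ$ is the orthogonal projector onto $\image\bP\bB$.
Note that $\bQ=\bP\bQ=\bQ\bP$.

By optimality, $\nabla F(\bx^*)$ is orthogonal to $\ker\bP\bB$.
Hence $\nabla F(\bx^*)=\bB^\top\bz^*$ for some $\bz^*\in\image\bP$.
Put
\[
\bx(\bz)=\nabla F^*(\bB^\top\bz),\qquad
h(\bz)=\frac2\alpha\big(H(\bz)-H(\bz^*)\big),\qquad
\bv(\bz)=\frac1\alpha\bP\nabla H(\bz).
\]
The following lemma collects standard duality facts and does not involve the algorithm.

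\begin{lemma}\label{lem:dual}
For all $\bz,\bw\in\image\bP$ we have $\bv(\bz)\in\image\bP\bB$ and
\begin{gather}
|\bw-\bz|^2\le h(\bw)-h(\bz)-2\ip{\bv(\bz)}{\bw-\bz}\le\frac{L_H}{\alpha}|\bw-\bz|^2,\label{eq:sandwich}\\
h(\bz)\ge\frac{\mu_F}{\alpha}\sqn{\bx(\bz)-\bx^*}\ge0.\label{eq:gap}
\end{gather}
\end{lemma}

\begin{proof}
Since $\bq=\bP\bB\bx^*$, for $\bz\in\image\bP$ we have
\[
H(\bz)=F^*(\bB^\top\bz)-\ip{\bB^\top\bz}{\bx^*},\qquad
\alpha\bv(\bz)=\bP\bB(\bx(\bz)-\bx^*)\in\image\bP\bB.
\]
Also $\bB^\top\bz=(\bP\bB)^\top\bz=\bB^\top\bQ\bz$.
So no term of \eqref{eq:sandwich} changes when $\bz,\bw$ are replaced by $\bQ\bz,\bQ\bw$, and for these points \eqref{eq:sandwich} is the hypothesis on $H$.

For $\bx=\bx(\bz)$ we have $\bB^\top\bz=\nabla F(\bx)$, so $H(\bz)=-F(\bx)-\ip{\nabla F(\bx)}{\bx^*-\bx}$.
In particular $H(\bz^*)=-F(\bx^*)$.
Thus \eqref{eq:gap} is the strong convexity inequality for $F$ at $\bx$ and $\bx^*$.
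\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\be^k=\bP\bm^k$ and $\bu^k=\bz^k+\be^k-\bz^*$, and define
\[
\Psi^k=|\bu^k|^2+\sqn{\be^k}+(1-\tau)h(\bz_f^k)\ge0.
\]
It suffices to show that
\begin{equation}\label{eq:step}
\Psi^{k+1}+\tau^2h(\bz_g^k)\le(1-\tau)\Psi^k.
\end{equation}
Indeed, both terms on the left are nonnegative, so $\tau^2h(\bz_g^N)\le\Psi^N\le(1-\tau)^N\Psi^0$.
By \eqref{eq:gap}, the theorem then holds with any positive $C\ge\alpha\Psi^0/(\mu_F\tau^2)$.

Fix $k$, omit this index, and mark step $k+1$ by a plus sign. Set
\[
\bv=\bv(\bz_g),\qquad \bc=\bz_g-\bv,\qquad r=\norm{\be},\qquad s=\tau\norm{\bv}.
\]
By \eqref{eq:gossip} and $\eta\alpha=\tau$, the algorithm gives
\[
\bz^++\be^+=(1-\tau)\bz+\tau\bc+\be,\qquad
\bz_f^+=\bz_g-\frac{\alpha}{L_H}\bV\bv,\qquad
\be^+=(I-\bV)(\be-\tau\bv).
\]
The first equation says that $\bu^+=(1-\tau)\bu+\tau(\bc+\be-\bz^*)$.
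The two averaged points differ by $\bz-\bc$, in which the error $\be$ has cancelled. Hence
\begin{equation}\label{eq:identity}
|\bu^+|^2=(1-\tau)|\bu|^2+\tau|\bc+\be-\bz^*|^2-\tau(1-\tau)|\bz-\bc|^2.
\end{equation}
We now make four estimates. The first two use $\bQ\bv=\bv$.

\emph{Strong convexity.}
After completing the square, the left inequality of \eqref{eq:sandwich} at the points $\bz_g,\bz^*$ reads $|\bc-\bz^*|^2\le\sqn{\bv}-h(\bz_g)$.
In particular $\tau|\bc-\bz^*|\le s$, and therefore
\begin{equation}\label{eq:ball}
\tau|\bc+\be-\bz^*|^2\le\tau\big(|\bc-\bz^*|+r\big)^2\le\tau\sqn{\bv}-\tau h(\bz_g)+2rs+\tau r^2.
\end{equation}

\emph{Convexity.}
We have $\tau(\bz-\bz_g)=(1-\tau)(\bz_g-\bz_f)$, and \eqref{eq:sandwich} gives $2\ip{\bv}{\bz_g-\bz_f}\ge h(\bz_g)-h(\bz_f)$. So
\begin{equation}\label{eq:convex}
\tau|\bz-\bc|^2\ge\tau\sqn{\bv}+2\tau\ip{\bv}{\bz-\bz_g}\ge\tau\sqn{\bv}+(1-\tau)\big(h(\bz_g)-h(\bz_f)\big).
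\end{equation}

\emph{Smoothness.}
Use in turn the right inequality of \eqref{eq:sandwich}, the contraction \eqref{eq:gossip}, and the bound on $\tau$:
\begin{equation}\label{eq:descent}
h(\bz_f^+)-h(\bz_g)\le\frac{\alpha}{L_H}\big(\sqn{\bv-\bV\bv}-\sqn{\bv}\big)\le-\frac{\alpha\rho}{L_H}\sqn{\bv}\le-\frac{9s^2}{\rho}.
\end{equation}

\emph{Communication error.}
By \eqref{eq:gossip} and convexity of the square,
\begin{equation}\label{eq:memory}
\sqn{\be^+}\le\Big((1-\rho)r+\rho\cdot\frac s\rho\Big)^2\le(1-\rho)r^2+\frac{s^2}{\rho}.
\end{equation}

Inserting \eqref{eq:ball} and \eqref{eq:convex} into \eqref{eq:identity} gives
\[
|\bu^+|^2\le(1-\tau)|\bu|^2+(1-\tau)^2h(\bz_f)-(1-\tau+\tau^2)h(\bz_g)+s^2+2rs+\tau r^2.
\]
Adding \eqref{eq:memory} and $1-\tau$ times \eqref{eq:descent}, we obtain
\[
\Psi^++\tau^2h(\bz_g)-(1-\tau)\Psi\le2rs-(\rho-2\tau)r^2-\frac{8-9\tau-\rho}{\rho}\,s^2.
\]
Since $\image\bP\bB\ne\{0\}$, we have $\alpha\le L_H$, and so $\tau\le\rho/3\le1/3$.
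The right-hand side is therefore at most
\[
2rs-\frac\rho3r^2-\frac3\rho s^2=-\frac\rho3\Big(r-\frac{3s}{\rho}\Big)^2\le0.
\]
This proves \eqref{eq:step}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
Here $\bx^*=0$, $H(\bz)=\frac12\sqn{\bB^\top\bz}$ and $\bW(k)=\bP$.
Formula \eqref{eq:printed} gives $\mu_H=L_H=1+a^2$, so
\[
\sigma=1,\qquad \tau=\eta\alpha=\frac17,\qquad \theta=\frac1{1+a^2},\qquad \eta=\frac{2\theta}7,
\]
and \eqref{eq:rate} asserts the bound $C(6/7)^N$.

The eigenvalues of $\bA^\top\bA+\bPi$ are $0$, $a^2$, $1$ and $1+a^2$.
Thus $\gamma=\min(1,a^2)$, and $\theta\gamma=1/17$ for both values of $a$.
Let $\bw\in\image\bP\bB$ be a unit eigenvector of $\bP\bB(\bP\bB)^\top$ with eigenvalue $\gamma$.
Then $\bP\nabla H(t\bw)=\gamma t\bw$ for all $t\in\R$, and $\sqn{\bB^\top\bw}=\gamma$.

Start from $\bz^0=\bw$ and $\bm^0=0$.
Since $\sigma\bW(k)=\bP$, we have $\bP\bm^k=0$ for all $k$.
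The points $\bz^k,\bz_f^k,\bz_g^k$ are then multiples of $\bw$ and satisfy
\[
\bz_g^k=\frac17\bz^k+\frac67\bz_f^k,\qquad
\bz^{k+1}=\frac67\bz^k+\frac{15}{119}\bz_g^k,\qquad
\bz_f^{k+1}=\frac{16}{17}\bz_g^k.
\]
Because $\frac67+\frac{15}{119}>\frac{16}{17}$, induction shows that the coefficient of $\bw$ in each of $\bz^k,\bz_f^k,\bz_g^k$ is at least $(16/17)^k$. Hence
\[
\sqn{\nabla F^*(\bB^\top\bz_g^N)-\bx^*}=\sqn{\bB^\top\bz_g^N}\ge\gamma\Big(\frac{256}{289}\Big)^N.
\]
As $\frac{256}{289}>\frac67$, this exceeds $C(6/7)^N$ for all large $N$, whatever $C$ is.
\end{proof}

\end{document}
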